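\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,geometry,algorithm,algorithmic}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\re}{\mathbb{R}}
\newcommand{\C}{\mathsf{C}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\newtheorem{assump}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{On variance localization for stochastic convex optimization without smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For smooth problems, the error of stochastic approximation (SA) can be bounded in terms of the oracle's variance $\sigma_*^2$ at a solution. Such bounds rely on the noise being continuous at the solution. We show that convexity of the sampled functions suffices, even if the variance is large or infinite at every other point. For $G$-Lipschitz convex samples in $\re^d$ and an initial distance $R$, we give a method that uses one subgradient from each of $N$ samples, does not know $\sigma_*$, and has error $\mathcal{O}(\sigma_*R\sqrt{\ln\ln N/N})+\Ot(dGR/N)$. The leading term is free of $d$ and $G$, and is optimal up to the iterated logarithm. For $\mu$-strongly convex samples we drop the Lipschitz condition as well, and find a threshold at two moments. If the subgradient at the solution has more than two moments, distance $\epsilon$ is reached with essentially $\sigma_*^2/(\mu\epsilon)^2$ oracle calls plus a polynomial in $d$ and $\ln\epsilon^{-1}$, which also bounds the number of iterations. If only its variance is controlled, the minimax oracle complexity is $d\sigma_*^2/(\mu\epsilon)^2$ up to logarithms. This is $d$ times the sample size needed by sample average approximation.
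\end{abstract}

\section{Introduction}

We study the minimization of a convex expectation from sampled subgradients. Let $\mathbf{P}$ be a distribution on a sample space $\Xi$. Let $F:\re^d\times\Xi\to\re$ be measurable, convex in its first argument and integrable in its second. The problem is
\begin{equation}\label{eq:problem}
g^*:=\min_{x\in X}\{g(x):=f(x)+\varphi(x)\},\qquad f(x):=\E F(x,\xi),
\end{equation}
where the closed convex set $X$ and the closed convex regularizer $\varphi:X\to\re$ are known. No differentiability is assumed.

The \emph{sample average approximation} (SAA) approach minimizes an empirical mean of the sampled functions, so it needs full access to each of them. A \emph{stochastic approximation} (SA) method sees much less. It chooses a point and receives one subgradient of one fresh sample.

\begin{assump}[i.i.d. sampling]\label{as:iid}
Queried at $y\in\re^d$, the oracle draws $\xi\sim\mathbf{P}$ independently of the past and returns $F'(y,\xi)$, where $F'(y,\xi)\in\partial F(y,\xi)$ is a fixed measurable selection. No sample is used twice.
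\end{assump}

As with FISTA, queries outside $X$ are allowed. Assumption \ref{as:iid} is in force throughout.

\subsection{Oracle assumptions}

Let $\sigma(x)^2$ be the variance of $F'(x,\xi)$, that is, the trace of its covariance. The classical theory of SA pays for $\sup_x\sigma(x)$ \cite{NJLS}. For smooth $f$, Jofr\'e and Thompson \cite{JT} replaced this uniform bound by the \emph{multiplicative noise} condition
\begin{equation}\label{eq:mult}
\sigma(x)\le\sigma(x^*)+\sigma_L\|x-x^*\|,
\end{equation}
and obtained bounds in terms of $\sigma_L$ and of the variance at a solution $x^*$. They called this phenomenon \emph{variance localization}. It arises because, under \eqref{eq:mult}, the noise seen by a method approaches its level at $x^*$ as the iterates converge. That mechanism is absent in many ordinary problems.

\begin{example}[Regression with outliers or heavy tails]\label{ex:1}
Let $b=\ip{a}{x^*}+\nu$, where $\nu$ is symmetric and independent of $a$.

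First take $F(x,\xi)=|\ip ax-b|$, with $a$ uniform on the unit sphere, $d\ge2$ and $\Prob(\nu\ne0)=p$. At $x^*$ the subgradient $-\mathrm{sign}(\nu)a$ has mean zero and variance $p$. At every other point $\sigma(x)^2\ge1-1/d$, however small $p$ is.

Next take $F(x,\xi)=\frac12(\ip ax-b)^2$, with $\nu$ bounded and $a$ rotation invariant with $\E\|a\|^3<\infty=\E\|a\|^4$. The gradient at $x^*$ has three moments, while $\sigma(x)=\infty$ for all $x\ne x^*$.
\end{example}

In both cases a method that does not already know $x^*$ never observes an oracle with small variance. We ask whether localization can still hold, and so we assume a finite variance at one point only. Let $\chi$ be equal to $\varphi$ on $X$ and to $+\infty$ elsewhere.

\begin{assump}[Finite variance at a solution]\label{as:var}
Problem \eqref{eq:problem} has a solution $x^*$ within a known distance $R$ of the starting point $x^1$. There is a measurable selection $F_*'(\xi)\in\partial F(x^*,\xi)$ with $-\E F_*'\in\partial\chi(x^*)$ such that
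\[
\zeta(\xi):=F_*'(\xi)-\E F_*'\qquad\text{satisfies}\qquad\sigma_*^2:=\E\|\zeta\|^2<\infty .
\]
\end{assump}

A selection with $-\E F_*'\in\partial\chi(x^*)$ always exists: this is the first order optimality condition \cite{Bertsekas}. It need not be the selection used by the oracle. For differentiable samples, $\sigma_*=\sigma(x^*)$.

We call the problem \emph{unconstrained} if $X=\re^d$ and $\varphi\equiv0$. A regularizer that is finite on $\re^d$ can be absorbed into $F$. In the unconstrained case $\zeta=F_*'$ and
\begin{equation}\label{eq:D}
D(x,\xi):=F(x,\xi)-F(x^*,\xi)-\ip{\zeta(\xi)}{x-x^*}\ge0,\qquad \E D(x,\xi)=f(x)-f(x^*).
\end{equation}
The oracle thus returns the additive noise $\zeta$ plus a subgradient of a nonnegative convex function. The next lemma, proved in the Appendix, controls the second part at a randomly perturbed point. It is our substitute for \eqref{eq:mult}. Throughout, $Z$ is a standard Gaussian vector in $\re^d$ conditioned on $\|Z\|\le3\sqrt d$.

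\begin{lemma}\label{lem:key}
Let $\psi:\re^d\to[0,\infty)$ be convex. Then $H:=\E[\nabla\psi(Z)Z^\top]$ is symmetric positive semidefinite, and
$\E\|\nabla\psi(Z)\|\le5\,(\psi(0)+\tr H)$.
\end{lemma}

The right-hand side is \emph{linear} in $\psi$. After averaging over $\xi$, the size of the multiplicative noise is therefore bounded by the optimality gap and the smoothed curvature of $f$ alone.

\subsection{Related work and contributions}

Our contributions can be summarized as follows.
\begin{quote}
\emph{In finite dimension, variance localization needs neither smoothness nor condition \eqref{eq:mult}. With convex samples, the leading term of the oracle complexity depends only on the variance at the solution and is free of the dimension. Uniformity over all noise laws with just two moments costs a factor $d$, up to logarithms.}
\end{quote}

(i) \textsf{Convex problems.} For $G$-Lipschitz samples, the stochastic subgradient method has error $\mathcal{O}(GR/\sqrt N)$ \cite{NJLS}. Theorem \ref{thm:lip} replaces $G$ by $\sigma_*$, at the price of an iterated logarithm and an additive term $\Ot(dGR/N)$. Theorem \ref{thm:general} removes the Lipschitz condition for a truncated optimality gap. There the oracle away from $x^*$ enters only through the logarithm of its mean norm. Jofr\'e and Thompson also ask how few iterations are compatible with a near optimal oracle complexity, and they obtain $\mathcal{O}(\epsilon^{-1/2})$ for smooth problems in any dimension. Corollary \ref{cor:iter} gives a number that is polynomial in $d$ and $\ln\epsilon^{-1}$, without smoothness and with a dimension-free leading term in the oracle complexity.

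(ii) \textsf{Strongly convex problems.} With $\mu$-strongly convex samples, SAA reaches distance $\epsilon$ from $\mathcal{O}(\sigma_*^2/(\mu\epsilon)^2)$ samples under Assumption \ref{as:var} alone. Theorem \ref{thm:sc} shows that SA with dynamic sampling essentially matches this when $\zeta$ has more than two moments, however heavy the multiplicative noise is. Theorem \ref{thm:two} shows that with two moments the optimal complexity of SA is $d\sigma_*^2/(\mu\epsilon)^2$, up to logarithms.

We next review earlier work. To our knowledge, previous localized bounds for SA with a dimension-free leading term all assume some regularity of the noise. Examples are smooth samples \cite{BM}, H\"older smooth noise \cite{RJS}, a variance controlled by the optimality gap \cite{IJLL}, and mean-square Lipschitz noise, for which instance-optimal bounds were recently obtained \cite{JP}. Nonsmooth problems with quadratically growing variance are treated in \cite{AMW}, where the growth constants enter the leading term. Stochastic proximal point methods need only the variance at the solution \cite{AD,RSD}, but they solve a subproblem for every sample. Carmon, Livni and Yehudayoff \cite{CLY} used the decomposition \eqref{eq:D} to prove that SAA needs $\Ot(d/\epsilon+1/\epsilon^2)$ samples of Lipschitz functions. Theorem \ref{thm:lip} has the same form but counts subgradient evaluations.

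For nonsmooth $f$ and a \emph{uniform} variance bound $\sigma^2$, Marsden, O'Carroll, Sidford and Zhang \cite{MOSZ} obtain $\Ot(d\sigma^2R^2/\epsilon^2+d)$ oracle calls by cutting planes. They remove the first factor $d$ when the noise is isotropic, and ask whether it can always be removed. Their oracle need not come from convex samples, and we do not address that question.

Our main algorithm borrows from several sources. Random perturbations of the query are standard \cite{DBW}. From the bandit method of Lattimore and Gy\"orgy \cite{LG} we take the idea of updating the perturbation covariance with Hessian estimates and charging the smoothing bias to a log-determinant. Large subgradients trigger a cut as in the ellipsoid method \cite{NY}. There are two new ingredients. One is the use of Lemma \ref{lem:key} to charge the multiplicative noise to the same log-determinant. The other is a Hessian estimate, defined by a Lyapunov equation, that keeps the dimension out of the leading term. The method in Theorem \ref{thm:two}(i) adapts continuous exponential weights \cite{HAK} and the surrogate losses of \cite{vEK}.

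Section \ref{sec:prelim} collects notation and tools. Sections \ref{sec:convex} and \ref{sec:sc} treat convex and strongly convex problems. The lemmas are proved in the Appendix.

\section{Preliminaries and notation}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $[N]:=\{1,\dots,N\}$ and $s_+:=\max\{s,0\}$. The letter $\C$ denotes an absolute constant that may change from line to line. The symbol $\Ot$ hides factors that are polylogarithmic in the problem parameters and in $N$ or $\epsilon^{-1}$. Expectation conditional on the history before iteration $t$ is denoted by $\E_t$. Convex functions are differentiable almost everywhere, so their gradients at randomly perturbed points exist almost surely.

The conditioning in the definition of $Z$ removes probability at most $1/9$. Hence, for $\|v\|\le1$,
\begin{equation}\label{eq:Z}
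\Prob(|\ip vZ|>s)\le\tfrac94e^{-s^2/2},\qquad
\E\ip vZ_+\ge\tfrac12\Big(\sqrt{2/\pi}-\tfrac13\Big)\|v\|\ge\tfrac15\|v\|,
\end{equation}
where the second bound uses the Cauchy--Schwarz inequality. We also need the Lieb--Thirring inequality \cite[Section IX.2]{Bhatia}: for $A,Q\succeq0$ and an integer $n\ge1$,
\begin{equation}\label{eq:LT}
\tr\,(AQA)^n\le\tr(A^{2n}Q^n).
\end{equation}

For $S\succ0$ and $h,z\in\re^d$, let $W=W_S(h,z)$ be the solution of $SW+WS=hz^\top S+Szh^\top$. In an orthonormal eigenbasis of $S$, with eigenvalues $s_i$,
\begin{equation}\label{eq:W}
W_{ij}=\frac{s_jh_iz_j+s_ih_jz_i}{s_i+s_j}.
\end{equation}
Thus $W$ is symmetric and bilinear in $(h,z)$, and $W_{ii}=h_iz_i$.

\begin{lemma}\label{lem:W}
We have $\|W\|_F^2\le2\|h\|^2\|z\|^2$ and $\tr(SW^2)\le\|h\|^2z^\top Sz$. If $(h,z)$ is random and $\E[hz^\top]$ is symmetric, then $\E W=\E[hz^\top]$.
\end{lemma}

\begin{lemma}\label{lem:mart}
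Let $\lambda>0$, and let $Y_t$ and $U_t$ be determined by iterations $1,\dots,t$.
\begin{itemize}
\item[(i)] If $\lambda|Y_t|\le\frac12$, then with probability at least $1-e^{-\lambda/40}$ we have $\sum_{s\le t}(Y_s-\lambda Y_s^2-\E_sY_s)\le\frac1{40}$ for all $t$.
\item[(ii)] If $0\le U_t\le b$, then with probability at least $1-e^{-\lambda}$ we have $\sum_{t\le N}U_t\le2\sum_{t\le N}\E_tU_t+\lambda b$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:lc}
There is an absolute constant $c\ge1$ such that the nondecreasing convex function $\varrho(z):=c\,(z+\frac1{2c})_+^2-\frac1{4c}$ satisfies $\E e^{-\varrho(z)}\le1$ for every centered log-concave real random variable $z$.
\end{lemma}

\section{Nonsmooth convex optimization with variance at the solution}\label{sec:convex}

We first analyze the unconstrained problem under Assumption \ref{as:var}. Constraints and regularizers return in Theorem \ref{thm:lip}. Fix a budget $N$ and a confidence level $\beta\in(0,1)$. Let $\omega,\bar G>0$ satisfy
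\begin{equation}\label{eq:omega}
\E\big[\|\zeta\|\one_{\{\|\zeta\|>\omega\}}\big]\le\frac{\beta\omega}N,\qquad
\sup_{\|y-x^*\|\le5R}\E\|F'(y,\xi)\|\le\bar G .
\end{equation}
Such numbers always exist. For $q\ge2$, any $\omega\ge(N\E\|\zeta\|^q/\beta)^{1/q}$ is admissible. The supremum is finite because the subgradients of a convex function on a ball are bounded linearly in terms of its values at finitely many points. Set
\[
\lambda:=100\ln\frac{3+\ln N}{\beta},\qquad
\Lambda:=\Big\lceil100\ln\frac{3dN(1+\bar G/\omega)}{\beta}\Big\rceil,\qquad\kappa:=\frac1{d\Lambda},
\]
so that $100\le\lambda\le\Lambda$. We consider two policies.
\begin{itemize}
\item[(L)] Every $F(\cdot,\xi)$ is $G$-Lipschitz. We take $\omega=\bar G=G$, $\tau:=2GR$ and $\delta:=\kappa/(4\Lambda)$.
\item[(A)] The samples are arbitrary. We take $\tau:=100\,\omega R/\kappa$ and $\delta:=\kappa^2/4$.
\end{itemize}

\begin{algorithm}[h]
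\caption{Perturbed stochastic subgradient method with a learned metric}\label{alg}
\begin{algorithmic}[1]
\STATE INITIALIZATION: $x^1$, $P_1:=R^2I$, stepsize $\eta:=\delta/(\lambda\tau)$ and counter $V:=0$.
\STATE ITERATIVE STEP: Let $A_t:=P_t^{1/2}$. Draw a fresh copy $Z^t$ of $Z$ and compute
\[
y^t:=x^t+\delta A_tZ^t,\qquad h^t:=A_tF'(y^t,\xi^t).
\]
If $\|h^t\|\le\tau$ (\emph{linear step}), add $\|h^t\|^2$ to $V$ and set
$v:=\eta h^t$, $B:=\frac\eta\Lambda W_{P_t^\Lambda}(h^t,Z^t)$.

Otherwise (\emph{cut}), set $\hat h:=h^t/\|h^t\|$, $v:=\frac\kappa4\hat h$, $B:=\frac\kappa4\hat h\hat h^\top$. In both cases, put
\begin{equation}\label{eq:update}
x^{t+1}:=x^t-A_t(I+B)^{-1}v,\qquad P_{t+1}:=A_t(I+B)^{-1}A_t .
\end{equation}
\STATE RESTART: If $\lambda\eta^2V\ge10^{-3}$, reset $(x^{t+1},P_{t+1},V):=(x^1,P_1,0)$ and halve $\eta$.
\end{algorithmic}
\end{algorithm}

In a linear step of \textsf{Algorithm \ref{alg}}, the matrix $B$ is linear in the subgradient. The additive noise $\zeta$ therefore averages out, whereas an update by $hh^\top$ would mistake it for curvature.

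In the proofs we take $R=1$. This loses nothing, since the change of variables $x\mapsto x^1+Rx$ multiplies $\sigma_*$, $\omega$ and $\bar G$ by $R$ and commutes with the algorithm. Under both policies,
\begin{equation}\label{eq:par}
2\omega\le\tau,\qquad4\delta\le\kappa/\Lambda,\qquad\lambda\eta\tau\le\delta .
\end{equation}
By Lemma \ref{lem:W}, a linear step satisfies
\begin{equation}\label{eq:B}
\|B\|_F\le5\sqrt d\,\eta\|h^t\|/\Lambda\le1/(4\Lambda),
\end{equation}
so $P_t$ remains positive definite.

An \emph{epoch} is a maximal run of iterations with the same stepsize. Epoch $j\ge0$ has stepsize $\eta_j=2^{-j}\delta/(\lambda\tau)$. Since $V\le N\tau^2$, it can end in a restart only if $4^j\le N$. There are thus at most $3+\ln N$ epochs.

\subsection{Derivation of an error bound}

Fix an iteration and drop the index $t$. Let $(x^+,P^+)$ be the pair given by \eqref{eq:update}, before any restart. Put $u:=A^{-1}(x^*-x)$ and $S:=P^\Lambda$, and define the potential
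\[
\Phi(x,P):=\|u\|^2+\kappa\ln\det P+\frac1\Lambda\ln(1+\tr S).
\]
Its last term is nonnegative and at least $\ln\|P\|$. Call the iteration \emph{safe} if $\|u\|\le2$ and $\|A\|\le2$. This is determined by the past, and it implies $\|y-x^*\|\le5$. In this subsection the iteration is assumed safe.

We compare the oracle with a Lipschitz one. Let
\[
\psi(x'):=\inf_z\big\{D(z,\xi)+2\tau\|A^{-1}(x'-z)\|\big\},\qquad k:=A\nabla\psi(y),
\]
\[
\tilde\zeta:=\zeta\one_{\{\|\zeta\|\le\omega\}},\qquad\tilde h:=k+A\tilde\zeta,\qquad
J:=\one\{\|A(F'(y,\xi)-\zeta)\|>2\tau\}.
\]
The function $\psi$ is convex, does not depend on $Z$, and satisfies $0\le\psi\le D(\cdot,\xi)$. In particular $\psi(x^*)=0$. Moreover $\|k\|\le2\tau$ and $\|\tilde h\|\le3\tau$.

An affine minorant of $D(\cdot,\xi)$ whose slope $s$ satisfies $\|As\|\le2\tau$ is also a minorant of $\psi$. Hence, almost surely,
\begin{equation}\label{eq:agree}
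J=0\ \Rightarrow\ \psi(y)=D(y,\xi),\qquad\quad
\|h\|\le\tau,\ \|\zeta\|\le\omega\ \Rightarrow\ J=0,\ \tilde h=h .
\end{equation}
Under (L), the same fact gives $\psi=D(\cdot,\xi)$, and a safe iteration is never a cut.

The first order change of the potential is the following linear function of $b\in\re^d$, in which $W=W_S(b,Z)$:
\[
\mathcal{L}(b):=2\eta\ip bu+\frac\eta\Lambda\Big[u^\top Wu-\kappa\tr W-\frac{\tr(SW)}{1+\tr S}\Big].
\]
To bound it, work in an eigenbasis of $S$ and let
\[
T_i:=\sum_j\frac{s_ju_jZ_j}{s_i+s_j},\qquad
\Gamma:=\max\Big\{\max_i|Z_i|,\ \tfrac12\max_i|T_i|,\ \tfrac12|\ip uZ|\Big\}.
\]
Here $\Gamma$ is the largest modulus of $2d+1$ linear forms in $Z$, each of norm at most one and determined by the past. So $\Gamma\le3\sqrt d$, and by \eqref{eq:Z} the event $\Gamma>\sqrt\Lambda$ has conditional probability at most $7de^{-\Lambda/2}$. From \eqref{eq:W},
\[
|u^\top Wu|=2\Big|\sum_iu_ib_iT_i\Big|\le8\Gamma\|b\|,\qquad
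\kappa|\tr W|\le\|b\|,\qquad|\tr(SW)|\le\Gamma\|b\|\tr S .
\]
Therefore $|\mathcal{L}(b)|\le\eta\|b\|\,(4+(9\Gamma+1)/\Lambda)$, which gives
\begin{equation}\label{eq:L}
|\mathcal{L}(b)|\le5\sqrt d\,\eta\|b\|\ \text{ always},\qquad|\mathcal{L}(b)|\le5\eta\|b\|\ \text{ if }\Gamma\le\sqrt\Lambda .
\end{equation}
Finally, define
\[
Y:=\mathcal{L}(\tilde h)-\kappa^2J/100 .
\]
By \eqref{eq:par} and \eqref{eq:L}, $\lambda|Y|\le15\sqrt d\,\delta+\lambda\kappa^2/100\le\frac12$.

\begin{proposition}\label{prop:step}
At a safe iteration with $\Gamma\le\sqrt\Lambda$ and $\|\zeta\|\le\omega$,
\[
\Phi(x^+,P^+)-\Phi(x,P)\le Y-\lambda Y^2+26\lambda\eta^2\|h\|^2\one_{\{\|h\|\le\tau\}} .
\]
\end{proposition}

\begin{proof}
We have $(P^+)^{-1}=A^{-1}(I+B)A^{-1}$ and $x^*-x^+=A(u+(I+B)^{-1}v)$. Hence
\begin{align}
\|u^+\|^2-\|u\|^2&=2\ip vu+u^\top Bu+v^\top(I+B)^{-1}v,\label{eq:u}\\
\ln\det P^+-\ln\det P&=-\ln\det(I+B).\label{eq:det}
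\end{align}

\emph{Linear step.} For $|s|\le1/(4\Lambda)$, Taylor's formula gives $\ln(1+s)\ge s-s^2$ and $(1+s)^{-\Lambda}\le1-\Lambda s+\Lambda^2s^2$. By \eqref{eq:B}, these apply to the eigenvalues of $B$. Thus \eqref{eq:det} is at most $-\tr B+\|B\|_F^2$. By \eqref{eq:LT},
\[
\tr\,(P^+)^\Lambda\le\tr\big(S(I+B)^{-\Lambda}\big)\le\tr S-\Lambda\tr(SB)+\Lambda^2\tr(SB^2).
\]
Concavity of the logarithm and \eqref{eq:u} now yield
\[
\Phi(x^+,P^+)-\Phi(x,P)\le\mathcal{L}(h)+2\eta^2\|h\|^2+\kappa\|B\|_F^2+\frac{\Lambda\tr(SB^2)}{1+\tr S}.
\]
The third term is at most $\eta^2\|h\|^2$ by \eqref{eq:B}. The fourth is at most $\eta^2\|h\|^2\Gamma^2/\Lambda\le\eta^2\|h\|^2$ by Lemma \ref{lem:W}. By \eqref{eq:agree} and \eqref{eq:L}, $Y=\mathcal{L}(h)$ and $Y^2\le25\eta^2\|h\|^2$. The claim follows since $25\lambda+4\le26\lambda$.

\emph{Cut.} The policy is then (A). Monotonicity of $\partial F(\cdot,\xi)$ gives
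\[
\ip hu=\ip{F'(y,\xi)}{x^*-y}+\delta\ip hZ\le\ip\zeta{x^*-y}+3\sqrt d\,\delta\|h\| .
\]
So $s:=\ip{\hat h}u$ satisfies $-2\le s\le5\omega/\tau+3\sqrt d\,\delta\le\kappa/10$, and hence $2s+s^2\le0.3\kappa$. The last term of $\Phi$ does not increase, because $P^+\preceq P$. By \eqref{eq:u} and \eqref{eq:det},
\[
\Phi(x^+,P^+)-\Phi(x,P)\le\frac\kappa4\Big(2s+s^2+\frac\kappa4\Big)-\kappa\ln\Big(1+\frac\kappa4\Big)\le-\frac{\kappa^2}{12}.
\]
On the other hand, $\eta\tau\le\kappa^2/400$ gives $|Y|\le15\eta\tau+\kappa^2/100\le\kappa^2/20$. Therefore $Y-\lambda Y^2\ge-\frac32|Y|\ge-\kappa^2/12$.
\end{proof}

We next compute the drift. Let
\[
r:=\ip{\nabla\psi(y)}{y-x^*},\qquad H:=\E_t[kZ^\top],\qquad \Delta:=\E_tr+\delta\tr H .
\]
The quantity $\Delta$ adds a linearized optimality gap to a smoothed curvature. It measures the expected progress, and it also bounds the multiplicative noise.

\begin{proposition}\label{prop:drift}
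At a safe iteration,
\begin{align}
0\le\E_t\psi(x)&\le\E_t\psi(y)\le\Delta,\label{eq:gap}\\
\E_t\|\tilde h\|^2&\le8\sigma_*^2+20\tau\Delta/\delta,\label{eq:self}\\
\E_tY&\le-\eta\Delta-\kappa^2\E_tJ/100+5\eta\tau/N.\label{eq:drift}
\end{align}
\end{proposition}

\begin{proof}
Apply Lemma \ref{lem:key} to $z\mapsto\psi(x+\delta Az)$ for each fixed $\xi$, and average over $\xi$. We find that $H$ is symmetric positive semidefinite and that
\[
\delta\,\E_t\|k\|\le5\,(\E_t\psi(x)+\delta\tr H).
\]
Convexity and $\psi(x^*)=0$ give $r\ge\psi(y)\ge0$. Together with Jensen's inequality, this proves \eqref{eq:gap}. It follows that $\E_t\|k\|\le5\Delta/\delta$. Since $\|\tilde h\|^2\le4\tau\|k\|+8\|\zeta\|^2$, we obtain \eqref{eq:self}.

For \eqref{eq:drift}, note that $\ip ku=\delta\ip kZ-r$. Also $w:=\psi(x)+\delta\ip kZ\ge\psi(y)\ge0$ by convexity, and $\E_tw\le\Delta$. Writing $\ip ku=w-\psi(x)-r$, we get $\E_t|\ip ku|\le3\Delta$. Splitting according to whether $\Gamma\le\sqrt\Lambda$,
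\[
u^\top Hu=\E_t[\ip ku\ip Zu]\le6\sqrt\Lambda\,\Delta+4\tau\cdot6\sqrt d\cdot7de^{-\Lambda/2}\le\Lambda\Delta+\tau/N .
\]
By Lemma \ref{lem:W}, $\E_tW_S(k,Z)=H$. Using $\tr(SH)\ge0$ and $\kappa/\Lambda\ge4\delta$,
\[
\E_t\mathcal{L}(k)\le2\eta(\delta\tr H-\E_tr)+\eta\Delta+\frac{\eta\tau}N-4\eta\delta\tr H=-\eta\Delta+\frac{\eta\tau}N .
\]
Finally, $\tilde\zeta$ is independent of the centered vector $Z$, and $\|\E\tilde\zeta\|\le\omega/N$ by \eqref{eq:omega}. Hence $\E_t\mathcal{L}(A\tilde\zeta)=2\eta\ip{A\E\tilde\zeta}u\le4\eta\tau/N$. Adding the last two bounds proves \eqref{eq:drift}.
\end{proof}

\subsection{Boundedness of the iterates and of the metric}

We restore the index $t$. At unsafe iterations we set $Y_t$, $\tilde h^t$, $J_t$, $\Gamma_t$ and $\Delta_t$ to zero.

\begin{proposition}\label{prop:main}
With probability at least $1-\beta$ under (L), and at least $1-3\beta$ under (A), all $N$ iterations are safe and
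\[
\sum_{t=1}^N\Delta_t\le\C\Big(\sigma_*R\sqrt{\lambda N}+\frac{\lambda\tau}\delta\Big),\qquad\sum_{t=1}^N\E_tJ_t\le\C d^2\Lambda^3 .
\]
\end{proposition}

\begin{proof}
Consider the following events.
\begin{itemize}
\item[(a)] $\Gamma_t\le\sqrt\Lambda$ for all $t\in[N]$.
\item[(b)] For each $j$, Lemma \ref{lem:mart}(i) holds for $Y_t$ times the indicator that $t$ lies in epoch $j$. This indicator is determined by the past.
\item[(c)] Lemma \ref{lem:mart}(ii) holds for $U_t=\|\tilde h^t\|^2\le9\tau^2$.
\item[(d)] $\|\zeta(\xi^t)\|\le\omega$ and $\|F'(y^t,\xi^t)\|\le N\bar G/\beta$ at every safe $t\in[N]$.
\end{itemize}
The probability that one of (a)--(c) fails is at most $7dNe^{-\Lambda/2}+(3+\ln N)e^{-\lambda/40}+e^{-\lambda}\le\beta$. Event (d) always holds under (L). Under (A) it fails with probability at most $2\beta$, by \eqref{eq:omega} and Markov's inequality. Assume from now on that (a)--(d) hold.

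The first iteration of every epoch is safe. Suppose that iterations $1,\dots,t$ are safe. We first bound $\det P_t^+$ from below. In any step, $\tr\,(P^+)^{-1}=\tr P^{-1}+\tr(P^{-1}B)$. Write $F'$ for the oracle's answer. In a linear step, $W_{ii}=h_iZ_i$ in an eigenbasis of $P$, so by \eqref{eq:par}
\[
\tr(P^{-1}B)=\frac\eta\Lambda\ip{F'}{A^{-1}Z}\le\frac{\|F'\|}\tau\sqrt{\tr P^{-1}} .
\]
In a cut, $\tr(P^{-1}B)\le\|F'\|^2/\tau^2$. Thus $\sqrt{\tr P^{-1}}$ grows by at most $\|F'\|/\tau$ per step. By (d) and the inequality of arithmetic and geometric means,
\begin{equation}\label{eq:detlow}
\kappa\ln\det P_t^+\ge-2\kappa d\ln\Big(1+\frac{N^2\bar G}{\beta\tau}\Big)\ge-0.04 .
\end{equation}

Now sum Proposition \ref{prop:step} over the iterations $s\le t$ of the current epoch. The epoch starts with $\Phi\le1+\ln(1+d)/\Lambda\le1.01$. The restart rule ensures $\lambda\eta^2V\le10^{-3}+\lambda\eta^2\tau^2$, so $26\lambda\eta^2V\le0.03$. By (b) and \eqref{eq:drift},
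\[
\Phi(x^{t,+},P_t^+)+\sum_s\Big(\eta\Delta_s+\frac{\kappa^2}{100}\E_sJ_s\Big)\le1.01+0.025+0.03+5\eta\tau\le1.1 .
\]
Combining this with \eqref{eq:detlow} gives
\begin{equation}\label{eq:epoch}
\|u^{t,+}\|^2+(\ln\|P_t^+\|)_++\sum_s\Big(\eta\Delta_s+\frac{\kappa^2}{100}\E_sJ_s\Big)\le1.2 .
\end{equation}
All terms are nonnegative and $e^{1.2}<4$, so iteration $t+1$ is safe. By induction, every iteration is safe and \eqref{eq:epoch} holds in every epoch. There are at most $\Lambda$ epochs, which proves the bound on $\sum_t\E_tJ_t$.

Let $\mathcal{E}:=\sum_t\Delta_t$ and $U:=\sum_t\|\tilde h^t\|^2$, and let $j$ be the last epoch. Summing \eqref{eq:epoch} over the epochs gives $\mathcal{E}\le2.4/\eta_j$. If $j=0$, then $1/\eta_j=\lambda\tau/\delta$. Otherwise epoch $j-1$ ended in a restart, so $\lambda(2\eta_j)^2U\ge10^{-3}$ by \eqref{eq:agree}. In both cases,
\[
\mathcal{E}\le\C\big(\lambda\tau/\delta+\sqrt{\lambda U}\big).
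\]
By (c) and \eqref{eq:self}, $U\le16N\sigma_*^2+40\tau\mathcal{E}/\delta+9\lambda\tau^2$. Therefore
\[
\mathcal{E}\le\C\big(\lambda\tau/\delta+\sigma_*\sqrt{\lambda N}+\sqrt{\mathcal{E}\lambda\tau/\delta}\,\big),
\]
and Young's inequality absorbs the last term.
\end{proof}

\subsection{Convergence rate and oracle complexity}

Let $\bar x:=\frac1N\sum_{t=1}^Nx^t$. For $G$-Lipschitz samples we treat the general problem \eqref{eq:problem} through the known function
\[
\chi_0(x):=\min_{z}\{\chi(z)+2G\|x-z\|\},
\]
and we denote a minimizer by $z(x)$. If $\varphi\equiv0$, then $z(x)$ is the projection of $x$ onto $X$.

\begin{theorem}\label{thm:lip}
Suppose that Assumption \ref{as:var} holds for problem \eqref{eq:problem} and that every $F(\cdot,\xi)$ is $G$-Lipschitz. Run \textsf{\emph{Algorithm \ref{alg}}} on $F+\chi_0$ with policy (L) and Lipschitz constant $3G$. Then, with probability at least $1-\beta$,
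\[
g(z(\bar x))-g^*\le\C\Big(\sigma_*R\sqrt{\frac\lambda N}+\lambda\ln^2\Big(\frac{2dN}\beta\Big)\frac{dGR}N\Big),\qquad\lambda=100\ln\frac{3+\ln N}\beta .
\]
\end{theorem}

\begin{proof}
The vector $s:=-\E F_*'$ lies in $\partial\chi(x^*)$ and has norm at most $G$. It follows that the minimum defining $\chi_0$ is attained, that $\chi_0$ is convex and $2G$-Lipschitz, that $\chi_0(x^*)=\chi(x^*)$, and that $s\in\partial\chi_0(x^*)$. So the unconstrained problem with samples $F+\chi_0$ has optimal value $g^*$, and it satisfies Assumption \ref{as:var} with the same $x^*$ and $\zeta$. Since $f$ is $G$-Lipschitz,
\begin{equation}\label{eq:red}
g(z(x))\le f(x)+\chi_0(x)\qquad(x\in\re^d).
\end{equation}
Under (L) we have $\psi=D(\cdot,\xi)$, so \eqref{eq:gap} gives $(f+\chi_0)(x^t)-g^*\le\Delta_t$. Average over $t$, and use convexity, \eqref{eq:red} and Proposition \ref{prop:main} with $\tau/\delta=24\,d\Lambda^2GR$.
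\end{proof}

Without a tail condition on $D$, much of the gap $\E D$ may come from events too rare to be sampled. The general result therefore concerns a truncated gap. After the run, draw $\iota$ uniformly from $[N]$ and a fresh $Z$, and let $\hat y:=x^\iota+\delta A_\iota Z$. Write $\hat\E$ for the expectation over $\iota$, $Z$ and a fresh $\xi$. Note that $\hat\E\hat y=\bar x$.

\begin{theorem}\label{thm:general}
Suppose that the problem is unconstrained, that Assumption \ref{as:var} holds and that $\omega,\bar G$ satisfy \eqref{eq:omega}. Run \textsf{\emph{Algorithm \ref{alg}}} with policy (A). With probability at least $1-3\beta$, every possible $\hat y$ satisfies $\|\hat y-x^*\|\le5R$, and for all $M>0$,
\begin{equation}\label{eq:general}
\hat\E\min\{D(\hat y,\xi),M\}\le\C\Big(\sigma_*R\sqrt{\frac\lambda N}+\frac{\lambda\Lambda^3d^3\omega R}N+\frac{\Lambda^3d^2M}N\Big).
\end{equation}
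\end{theorem}

\begin{proof}
By \eqref{eq:agree} and \eqref{eq:gap}, $\E_t\min\{D(y^t,\xi^t),M\}\le\Delta_t+M\E_tJ_t$ at a safe iteration. The left-hand side of \eqref{eq:general} is the average of these conditional expectations. Apply Proposition \ref{prop:main} with $\tau/\delta=400\,d^3\Lambda^3\omega R$.
\end{proof}

If $\E\|\zeta\|^q<\infty$ for some $q>2$, the second term of \eqref{eq:general} is $\Ot(N^{1/q-1})$, which is of lower order.

The average of a mini-batch of $m$ samples is again a convex sample, with variance $\sigma_*^2/m$ at the solution. Applying Theorem \ref{thm:general} to such averages bounds the iteration complexity.

\begin{corollary}\label{cor:iter}
Under the assumptions of Theorem \ref{thm:lip}, let $\sigma\ge\sigma_*$ be known and let $0<\epsilon\le GR$. An $\epsilon$-optimal point of \eqref{eq:problem} can be found with probability at least $3/4$ in $T=\Ot(d^6)$ mini-batch iterations, with oracle complexity
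\[
\C\ln(3+\ln T)\,\frac{\sigma^2R^2}{\epsilon^2}+\Ot\Big(\frac{d^6GR}\epsilon\Big).
\]
\end{corollary}

\begin{proof}
By the reduction leading to \eqref{eq:red}, we may assume that the problem is unconstrained, so that $\|\zeta\|\le G$. Run policy (A) for $T$ iterations on batches of size $m$, with $\beta=1/24$ and $\bar G=G$. Bars denote batch averages. Bernstein's inequality in Hilbert space \cite{Pinelis} states that
\[
\Prob(\|\bar\zeta\|>\omega)\le2e^{-s}\qquad\text{for}\quad\omega:=\C\big(\sigma\sqrt{s/m}+Gs/m\big).
\]
With $s=\ln(48mT)$, this $\omega$ satisfies \eqref{eq:omega} for the budget $T$. For a large absolute constant $\C'$, choose
\[
T\ge\C'\Lambda^7d^6s,\qquad m=\Big\lceil\C'\Big(\frac{\lambda\sigma^2R^2}{T\epsilon^2}+\frac{GR}\epsilon\Big)\Big\rceil .
\]
This is possible with $T=\Ot(d^6)$, because $\Lambda$ and $s$ are logarithmic in $mT$. Then \eqref{eq:general} gives $\hat\E\min\{\bar D(\hat y),\epsilon/2\}\le\epsilon/32$.

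If $\|y-x^*\|\le5R$, then $D(y,\xi)\in[0,10GR]$, so the variance of $\bar D(y)$ is at most $10GR/m$ times its mean. If this mean exceeds $\epsilon$, Chebyshev's inequality gives $\bar D(y)\ge\epsilon/2$ with probability at least $1/2$. Hence $\hat y$ fails to be $\epsilon$-optimal with probability at most $3\beta+1/8=1/4$.
\end{proof}

Standard constructions show that both terms of Theorem \ref{thm:lip} are needed.

\begin{proposition}\label{prop:lower}
Let $0\le\sigma\le G$. For every method that uses $N$ samples, there is a problem as in Theorem \ref{thm:lip}, with $\sigma_*\le\sigma$, on which its error is, with probability at least $1/7$, no smaller than
\[
\frac R{16}\max\Big\{\frac\sigma{\sqrt N},\ \frac{G\sqrt{\min\{d,N\}}}N\Big\}.
\]
\end{proposition}

\begin{proof}
Let $x^1=0$. For the first term, let $X$ be the ball of radius $R$ and $F(x,\xi)=\sigma\xi x_1$, where $\xi=\pm1$ has mean $\pm1/(4\sqrt N)$. By Pinsker's inequality, the two laws of the sample are within total variation $1/2$. Under one of them the output has the wrong sign, or is zero, in its first coordinate with probability at least $1/4$. This costs at least $\sigma R/(4\sqrt N)$.

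For the second term, let $n=\min\{d,N\}$. Let the first $n$ coordinates of $x^*$ be independent random signs times $R/\sqrt n$, and let the others be zero. Let $F(x,\xi)=G|x_i-x_i^*|$ with probability $1/(2N)$ for each $i\in[n]$, and $F=0$ otherwise. Then $\sigma_*=0$. Each coordinate is unobserved with probability at least $1/2$, so the expected number of wrong signs is at least $n/4$. With probability at least $1/7$ there are at least $n/8$ of them. Each costs at least $GR/(2N\sqrt n)$.
\end{proof}

\begin{remark}[Constants for the convex case]
The method of Theorem \ref{thm:lip} does not use $\sigma_*$. Its error is minimax optimal, up to the factor $\sqrt\lambda$, once $N\ge\Ot(d^2G^2/\sigma_*^2)$. Proposition \ref{prop:lower} shows that no localization is possible when $d\ge N$. It leaves a gap between $\sqrt d$ and $d$ in the lower order term, which we do not close. We have not optimized the powers of $d$ under policy (A). Each iteration requires an eigendecomposition, hence $\mathcal{O}(d^3)$ operations.
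\end{remark}

\section{Strongly convex optimization with arbitrary multiplicative noise}\label{sec:sc}

In this section the problem is unconstrained, Assumption \ref{as:var} holds, and every $F(\cdot,\xi)$ is $\mu$-strongly convex. This covers any convex loss with a ridge or elastic net regularizer. Given $\epsilon\in(0,R)$, we seek $\hat x$ with $\|\hat x-x^*\|\le\epsilon$. The methods know $\mu$, $R$, a number $\sigma\ge\max\{\sigma_*,\mu\epsilon\}$, and a bound $\bar G$ as in \eqref{eq:omega}. The last one enters only through its logarithm. We put $n:=\lceil\log_2(R/\epsilon)\rceil$ and $R_i:=2^{-i}R$.

The benchmark is SAA. The empirical mean $\bar\zeta$ is a subgradient of the empirical objective at $x^*$, so the SAA solution lies within $\|\bar\zeta\|/\mu$ of $x^*$. Thus $4\sigma^2/(\mu\epsilon)^2$ samples suffice with probability $3/4$.

\subsection{Oracle complexity with more than two moments}

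\begin{theorem}\label{thm:sc}
Suppose that $(\E\|\zeta\|^q)^{1/q}\le K\sigma$ for known $q>2$ and $K\ge1$. Then $n$ runs of \textsf{\emph{Algorithm \ref{alg}}}, with geometrically growing mini-batches, give $\|\hat x-x^*\|\le\epsilon$ with probability at least $3/4$. The number of iterations is $\mathsf{T}=\Ot\big((Kd^3)^{2q/(q-2)}\big)$, where the hidden factors depend on $q$. The oracle complexity is at most
\[
\C\,\ln\Big(3+\ln\frac{\mathsf{T}R}\epsilon\Big)\frac{\sigma^2}{\mu^2\epsilon^2}+\mathsf{T}.
\]
\end{theorem}

\begin{proof}
Stage $i=0,\dots,n-1$ runs policy (A) for $T$ iterations, with radius $R_i$, confidence $\beta=1/(12n)$ and batch size
\[
m_i:=\Big\lceil\frac{\C'\lambda\sigma^2}{\mu^2R_i^2T}\Big\rceil,
\]
where $\C'$ is a large absolute constant. Its average iterate $\bar x$ starts the next stage. By the Marcinkiewicz--Zygmund inequality in Hilbert space \cite{Pinelis}, the batch mean of $\zeta$ has $L^q$-norm at most $\C_qK\sigma/\sqrt{m_i}$, with $\C_q\ge1$ depending only on $q$. So we may take $\omega=\C_qK\sigma m_i^{-1/2}(T/\beta)^{1/q}$. Choose $T$ such that, in every stage,
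\begin{equation}\label{eq:T}
T^{1/2-1/q}\ge\C'\C_qK\Lambda^4d^3\beta^{-1/q}.
\end{equation}
Since $\Lambda$ is logarithmic in $T$ and in the parameters, $\mathsf{T}:=nT$ can be taken of the stated order.

Suppose that stage $i$ starts within $R_i$ of $x^*$. Strong convexity gives $D(y,\xi)\ge\frac\mu2\|y-x^*\|^2$, and this lower bound is at most $M:=13\mu R_i^2$ when $\|y-x^*\|\le5R_i$. By Theorem \ref{thm:general} and Jensen's inequality, with probability at least $1-3\beta$,
\[
\frac\mu2\|\bar x-x^*\|^2\le\C\Big(\sigma R_i\sqrt{\frac\lambda{m_iT}}+\frac{\lambda\Lambda^3d^3\omega R_i}T+\frac{\Lambda^3d^2\mu R_i^2}T\Big).
\]
The first term in parentheses is at most $\mu R_i^2/\sqrt{\C'}$. By \eqref{eq:T}, the second is at most the first, and the third is at most $\mu R_i^2/\C'$. For large $\C'$ we get $\|\bar x-x^*\|\le R_{i+1}$.

A union bound over the stages gives the success probability. The number of oracle calls is $\sum_iTm_i\le\mathsf{T}+2\C'\lambda\sigma^2/(\mu\epsilon)^2$, where $\lambda=100\ln(12n(3+\ln T))$.
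\end{proof}

\subsection{Oracle complexity with two moments}

The extra moment cannot be dropped. On rare samples, a large multiplicative noise can hide the value of $\zeta$ from any method that sees only one subgradient.

\begin{theorem}\label{thm:two}
In the setting of this section, the following hold.
\begin{itemize}
\item[(i)] Some SA method achieves $\|\hat x-x^*\|\le\epsilon$ with probability at least $3/4$ using $\Ot(d\sigma^2/(\mu\epsilon)^2)$ oracle calls.
\item[(ii)] Let $d\ge8$, $\omega\in(0,\infty]$ and $2\mu\epsilon\le\min\{\sigma,\omega,\mu R\}$. Every SA method that makes at most
\[
N\le\frac d{16}\min\Big\{\frac{\sigma^2}{\mu^2\epsilon^2},\frac\omega{\mu\epsilon}\Big\}
\]
oracle calls has $\|\hat x-x^*\|>\epsilon$ with probability at least $1/2$ on some problem with $\sigma_*\le\sigma$, $\|\zeta\|\le\omega$ and $\bar G\le\C\sqrt d\,\mu R$.
\end{itemize}
\end{theorem}

\begin{proof}
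(i) We use $n$ stages. Stage $i$ is given a ball $\mathcal{B}$ of radius $R_i$ that contains $x^*$. With $\varrho$ and $c$ from Lemma \ref{lem:lc}, set
\[
\eta:=\frac\mu{16c(\sigma^2+\mu^2R_i^2)},\qquad L_t(x):=\sum_{s\le t}\varrho\big(\eta\ip{F'(x^s,\xi^s)}{x-x^s}\big).
\]
For $t\in[N]$, the query $x^t$ is the mean of the log-concave density proportional to $e^{-L_{t-1}}$ on $\mathcal{B}$. Linear images of log-concave laws are log-concave. By Lemma \ref{lem:lc}, the integral $\int_{\mathcal{B}}e^{-L_t}$ is therefore nonincreasing in $t$, and so it is at most the volume of $\mathcal{B}$.

Let $\Omega$ be the oscillation of $L_N$ on $\mathcal{B}$ and $\vartheta:=1/(1+\Omega)$. By convexity, $L_N\le L_N(x^*)+1$ on $(1-\vartheta)x^*+\vartheta\mathcal{B}$. Comparing volumes gives $L_N(x^*)\ge-1-d\ln(1+\Omega)$. Moreover $\Omega\le c\big(\sum_t(1+2\eta R_i\|F'(x^t,\xi^t)\|)\big)^2$. By Jensen's inequality,
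\begin{equation}\label{eq:Llow}
\E L_N(x^*)\ge-\C d\ln\Big(2N\Big(1+\frac{\bar G}{\mu\epsilon}\Big)\Big).
\end{equation}

For an upper bound, let $a_t:=\eta\ip{\zeta(\xi^t)}{x^*-x^t}$ and $b_t:=\eta\mu\|x^t-x^*\|^2$. Then $\E_ta_t=0$, $\E_ta_t^2\le b_t/(16c)$ and $b_t\le1/(4c)$. By strong monotonicity, the $t$-th term of $L_N(x^*)$ is at most
\[
\varrho(a_t-b_t)\le a_t-b_t+2ca_t^2+2cb_t^2,
\]
whose conditional mean is at most $-b_t/4$. Together with \eqref{eq:Llow}, this shows that the average query satisfies
\[
\E\|\bar x-x^*\|^2\le\Ot(d/N)\,\big(\sigma^2/\mu^2+R_i^2\big).
\]
By Markov's inequality, $N=\Ot(d\sigma^2/(\mu\epsilon)^2)$ calls give $\|\bar x-x^*\|\le R_{i+1}$ with probability at least $1-1/(4n)$. A union bound over the stages proves (i).

(ii) Let $x^1=0$, and let $\theta$ be uniform in the ball of radius $2\epsilon$. Put
\[
p:=\max\{(2\mu\epsilon/\sigma)^2,\ 2\mu\epsilon/\omega\}\le1,\qquad s:=8\mu\epsilon/p,\qquad\nu:=\mu\theta/p .
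\]
Then $Np\le d/4$ and $\|\nu\|\le s/4$. Let $\xi=(a,b)$, where $a\sim\mathcal{N}(0,s^2I)$ and $b\sim\mathrm{Bernoulli}(p)$ are independent, and define
\[
F(x,\xi):=\frac\mu2\|x\|^2+b\big(|\ip a{x-\theta}|-\ip\nu x\big).
\]
The vector $\zeta=\mu(1-b/p)\theta$ lies in $\partial F(\theta,\xi)$ and has mean zero, so $x^*=\theta$. Also $\E\|\zeta\|^2\le(2\mu\epsilon)^2/p\le\sigma^2$ and $\|\zeta\|\le2\mu\epsilon/p\le\omega$.

At $y$ the oracle returns $\mu y+bw$. Here $w=a-\nu$ if $\ip a{y-\theta}\ge0$, and $w=-a-\nu$ otherwise. The bound on $\bar G$ follows from $p\,\E\|w\|\le10\sqrt d\,\mu\epsilon$. If $\gamma$ denotes the density of $a$, then the density of $w$ is at most $2\gamma(\cdot+\nu)$. The Kullback--Leibler divergence of $w$ from $\gamma$ is thus at most
\[
\ln2+\frac{\E[\|w\|^2-\|w+\nu\|^2]}{2s^2}\le\ln2+\frac{\|\nu\|^2}{2s^2}+\frac{\E|\ip a\nu|}{s^2}\le\ln2+\frac1{32}+\frac14<1 .
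\]
Compare with the reference oracle that returns $\mu y+ba$, which does not depend on $\theta$. Even if $b$ is revealed, each call contributes divergence at most $p$. By the chain rule the total is at most $Np$. Under the reference oracle, the output is within $\epsilon$ of $\theta$ with probability at most $2^{-d}$. By Fano's inequality, the true success probability, averaged over $\theta$, is at most
\[
\frac{Np+\ln2}{d\ln2}\le\frac1{4\ln2}+\frac18<\frac12 .\qedhere
\]
\end{proof}

\begin{remark}[Constants for the strongly convex case]
With $\omega=\infty$, Theorem \ref{thm:two} determines up to logarithms what a finite variance at the solution gives by itself. With finite $\omega$, part (ii) shows that the tail term of Theorem \ref{thm:general} is necessary, up to logarithms and the power of $d$. What separates SA from SAA at leading order is therefore the tail of the noise at the solution. Once that tail has more than two moments, the noise at all other points affects only lower order terms, and does so through a logarithm.
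\end{remark}

\section*{Appendix: proofs of Lemmas \ref{lem:key}--\ref{lem:lc}}

\begin{proof}[Proof of Lemma \ref{lem:key}]
The density of $Z$ is $p(z)=c_de^{-\|z\|^2/2}$ on the ball of radius $3\sqrt d$. The function $q(z):=c_d(e^{-\|z\|^2/2}-e^{-9d/2})_+$ is Lipschitz with compact support, and $\nabla q(z)=-zp(z)$ almost everywhere. For smooth $\psi$, integration by parts gives $H=\int q\,\nabla^2\psi$, which is symmetric positive semidefinite. The general case follows by mollification, since the gradients converge almost everywhere and boundedly on the ball.

Let $Z'$ be an independent copy of $Z$, and let $b:=\psi(0)-\psi(Z)+\ip{\nabla\psi(Z)}Z$. By convexity $b\ge0$. By convexity and $\psi(0)\ge0$,
\[
\ip{\nabla\psi(Z)}{Z'}\le\psi(Z')-\psi(Z)+\ip{\nabla\psi(Z)}Z\le\psi(Z')+b .
\]
The right-hand side is nonnegative, so it also bounds the positive part of the left-hand side. Its mean is $\psi(0)+\tr H$. By \eqref{eq:Z}, the mean of that positive part is at least $\frac15\E\|\nabla\psi(Z)\|$.
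\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:W}]
By \eqref{eq:W}, $W_{ij}$ is a convex combination of $h_iz_j$ and $h_jz_i$ with weights that depend only on $S$. This proves the claim about $\E W$. By Jensen's inequality,
\[
(s_i+s_j)W_{ij}^2\le s_jh_i^2z_j^2+s_ih_j^2z_i^2 .
\]
Summing over $i,j$ gives $2\tr(SW^2)\le2\|h\|^2z^\top Sz$. The same inequality gives $W_{ij}^2\le h_i^2z_j^2+h_j^2z_i^2$, which bounds $\|W\|_F$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mart}]
For $|s|\le\frac12$ we have $e^{s-s^2}\le1+s$, so $\E_t\exp(\lambda Y_t-\lambda^2Y_t^2)\le\exp(\lambda\E_tY_t)$. For $s\in[0,1]$ we have $e^s\le1+2s$, so $\E_t\exp(U_t/b)\le\exp(2\E_tU_t/b)$. Both claims follow from the maximal inequality for nonnegative supermartingales.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lc}]
Let $s^2:=\E z^2$, which we may assume positive. Log-concavity gives $\E z^4\le\C s^4$ \cite{LV}. By H\"older's inequality, $\E z_+=\frac12\E|z|\ge s/\C$. The Paley--Zygmund and Chebyshev inequalities then give an absolute $a\in(0,1)$ such that the event $\mathcal{A}:=\{as\le z\le s/a\}$ has probability at least $a$. Note that $\varrho(z)\ge\max\{z,-\frac1{4c}\}$ everywhere, and that $\varrho(z)=z+cz^2$ for $z\ge0$.

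Suppose first that $s\le a/\sqrt c$. We always have $e^{-\varrho(z)}\le1-z+z^2$. On $\mathcal{A}$ we have $0\le z\le c^{-1/2}$, and hence $e^{-\varrho(z)}\le e^{-z}-cz^2/6\le1-z+z^2-ca^2s^2/6$. Therefore $\E e^{-\varrho(z)}\le1+s^2-ca^3s^2/6$.

If $s>a/\sqrt c$, then $\varrho(z)\ge a^4$ on $\mathcal{A}$, so $\E e^{-\varrho(z)}\le(1-a)e^{1/(4c)}+ae^{-a^4}$. Both bounds are at most $1$ when $c$ is large enough.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AMW} A. Alacaoglu, Y. Malitsky and S. J. Wright, Towards weaker variance assumptions for stochastic optimization, preprint, 2025.

\bibitem{AD} H. Asi and J. C. Duchi, Stochastic (approximate) proximal point methods: convergence, optimality, and adaptivity, \emph{SIAM J. Optim.} 29 (2019).

\bibitem{BM} F. Bach and E. Moulines, Non-asymptotic analysis of stochastic approximation algorithms for machine learning, \emph{NIPS}, 2011.

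\bibitem{Bertsekas} D. P. Bertsekas, Stochastic optimization problems with nondifferentiable cost functionals, \emph{J. Optim. Theory Appl.} 12 (1973).

\bibitem{Bhatia} R. Bhatia, \emph{Matrix Analysis}, Springer, 1997.

\bibitem{CLY} D. Carmon, R. Livni and A. Yehudayoff, The sample complexity of ERMs in stochastic convex optimization, arXiv:2311.05398.

\bibitem{DBW} J. C. Duchi, P. L. Bartlett and M. J. Wainwright, Randomized smoothing for stochastic optimization, \emph{SIAM J. Optim.} 22 (2012).

\bibitem{vEK} T. van Erven and W. M. Koolen, MetaGrad: multiple learning rates in online learning, \emph{NIPS}, 2016.

\bibitem{HAK} E. Hazan, A. Agarwal and S. Kale, Logarithmic regret algorithms for online convex optimization, \emph{Mach. Learn.} 69 (2007).

\bibitem{IJLL} S. Ilandarideva, A. Juditsky, G. Lan and T. Li, Accelerated stochastic approximation with state-dependent noise, preprint, 2023.

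\bibitem{JP} L. Jiang and A. Pananjady, Instance-optimal stochastic convex optimization: can we improve upon sample-average and robust stochastic approximation?, arXiv:2603.25657.

\bibitem{JT} A. Jofr\'e and P. Thompson, On variance reduction for stochastic smooth convex optimization with multiplicative noise, \emph{Math. Program.} 174 (2019).

\bibitem{LG} T. Lattimore and A. Gy\"orgy, A second-order method for stochastic bandit convex optimisation, arXiv:2302.05371.

\bibitem{LV} L. Lov\'asz and S. Vempala, The geometry of logconcave functions and sampling algorithms, \emph{Random Structures Algorithms} 30 (2007).

\bibitem{MOSZ} A. Marsden, L. O'Carroll, A. Sidford and C. Zhang, Isotropic noise in stochastic and quantum convex optimization, arXiv:2510.20745.

\bibitem{NJLS} A. Nemirovski, A. Juditsky, G. Lan and A. Shapiro, Robust stochastic approximation approach to stochastic programming, \emph{SIAM J. Optim.} 19 (2009).

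\bibitem{NY} A. Nemirovski and D. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.

\bibitem{Pinelis} I. Pinelis, Optimum bounds for the distributions of martingales in Banach spaces, \emph{Ann. Probab.} 22 (1994).

\bibitem{RSD} P. Richt\'arik, A. Sadiev and Y. Demidovich, A unified theory of stochastic proximal point methods without smoothness, arXiv:2405.15941.

\bibitem{RJS} A. Rodomanov, X. Jiang and S. Stich, Universality of AdaGrad stepsizes for stochastic optimization: inexact oracle, acceleration and variance reduction, \emph{NeurIPS}, 2024.

\end{thebibliography}

\end{document}
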